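\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\wP}{\widehat P}
\newcommand{\wH}{\widehat{\mathcal H}}
\newcommand{\wQ}{\widehat{\mathcal Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
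\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{Fast-switching limit of infinite-horizon stochastic linear-quadratic problems for Markov regime-switching jump-diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We prove an averaging principle for infinite-horizon stochastic linear-quadratic (SLQ) problems in which the regime switches at rate $1/\eps$ and the state makes a controlled jump of order one at each switch. Fast drift and fast diffusion are also allowed, and the fast subsystem is arbitrary. The weights may be indefinite, subject to a strict matrix inequality that holds for all positive definite weights. We construct an effective regime-switching jump system, independent of $\eps$ and of the weights, and prove a dichotomy. If this system is not stabilizable, the value tends to infinity for some initial pair. If it is stabilizable, the stabilizing solution of the coupled algebraic Riccati equations (CAREs) converges, and the limit is an explicit linear image of the stabilizing solution of the effective CAREs. The effective regimes are in general not groups of original regimes. They are the irreducible representations of an algebra determined by the fast dynamics, together with a fluctuation regime and a boundary-layer regime. We also construct nearly optimal strategies and treat orthogonal jumps and a wealth tracking problem.

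\section{Introduction}
Let $\eps>0$ be small. On a filtered probability space, take two scalar Brownian motions $W_0,W_1$ and a Markov chain $\alpha$ on $\cS=\{1,\dots,L\}$, all independent. The chain has generator $\eps^{-1}\Pi_0+\Pi_1$, where $\Pi_0=(\pi^0_{ij})$ and $\Pi_1=(\pi^1_{ij})$ are arbitrary generators. Write $\widetilde N_j$ for the compensated process counting the entrances of $\alpha$ into $j$. The state $X\in\mathbb R^n$ and the predictable control $u\in\mathbb R^m$ are related by
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\eps^{-1}[A_0(\alpha_t)X+B_0(\alpha_t)u]\,dt+\eps^{-1/2}[C_0(\alpha_t)X+D_0(\alpha_t)u]\,dW_0\\
&\quad+[A_1(\alpha_t)X+B_1(\alpha_t)u]\,dt+[C_1(\alpha_t)X+D_1(\alpha_t)u]\,dW_1\\
&\quad+\sum_{j=1}^L[E_j(\alpha_{t-})X(t-)+F_j(\alpha_{t-})u]\,d\widetilde N_j,\\
X(0)&=x,\qquad\alpha_0=i.
\end{aligned}\right.
\end{equation}
None of the coefficient matrices depends on $\eps$. With $z=(X,u)$, the cost is
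\begin{equation}\label{cost}
\cJ^\eps(x,i;u)=\mathbb E\int_0^\infty\ip{\cQ(\alpha_t)z(t)}{z(t)}\,dt,\qquad
\cQ(i)=\begin{pmatrix}Q(i)&S(i)^\top\\S(i)&R(i)\end{pmatrix},
\end{equation}
where the symmetric weights $\cQ(i)$ may be indefinite. A control is admissible if $\mathbb E\int_0^\infty|z|^2dt<\infty$.

\medskip\noindent\textbf{Problem (M-SLQ)$^\eps_\infty$.} Minimize \eqref{cost} over the admissible controls.

\medskip\noindent We denote the infimum by $V^\eps(x,i)$, with $\inf\emptyset=+\infty$. The problem is closed-loop solvable if one stabilizing feedback $u=\Theta(\alpha_{t-})X(t-)$ is optimal for all $(x,i)$. We want to know which control problem is left when $\eps\to0$.

Ding, Wu, Xiong and Zhang \cite{DWXZ} studied this model on a single time scale. They proved that closed-loop solvability amounts to the existence of a static stabilizing solution of the CAREs. This extends the theory without jumps, for which we refer to Ait Rami and Zhou \cite{AZ} and Li et al.\ \cite{LZA}; see also Wu et al.\ \cite{WLXZ} for regime-switching jump-diffusions. Fast switching is well understood when the state is continuous. Zhang and Yin \cite{ZY} and, for indefinite control weights, Liu et al.\ \cite{LYZ} showed that each recurrent class of the fast chain collapses to one regime, over which the Riccati equations are averaged. The monograph \cite{YZ} develops this theory, and Cotton \cite{Cot} gives recent expansions for pricing equations. Fast state variables were treated by Chow and Kokotovi\'c \cite{CK} and, for It\^o systems, by Dragan et al.\ \cite{DMS}, who found that the reduced Riccati equations stay interconnected. These two works start from a given splitting into slow variables and stabilizable fast variables. For nonlinear problems, limits have been described by occupational measures (Artstein and Gaitsgory \cite{AG}) and by effective Hamiltonians under ergodicity assumptions (Alvarez and Bardi \cite{AB}). Averaging with jumps at the switching times has been studied for uncontrolled systems, for instance by Kertz \cite{Ker} and Mostacciuolo et al.\ \cite{MTV}.

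These results do not cover \eqref{state}. In unit time the state is multiplied by about $1/\eps$ noncommuting matrices, so it need not have any slowly varying coordinate. A control acting through the jumps may be very cheap in one direction and prohibitively risky in another. Even a fast irreducible chain may leave several regimes in the limit. We are not aware of an earlier averaging theorem for SLQ problems with jumps of order one. Our contributions are as follows.
\begin{itemize}
\item[(i)] For arbitrary coefficients in \eqref{state} we construct an effective regime-switching jump system of total state dimension at most $nL$. Under the convexity assumption (H) of Section \ref{sec3}, which holds whenever $\cQ>0$, the values $V^\eps$ stay bounded exactly when this system is stabilizable. They then converge, and the effective CAREs give the limit (Theorem \ref{main}). No stability, ergodicity or commutativity of the fast dynamics is assumed.
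\item[(ii)] In the convergent case we obtain nearly optimal feedbacks from $\eps$-free data. If moreover the control does not enter the fast dynamics, the Riccati solutions converge at rate $O(\eps)$ and one fixed feedback is optimal up to $O(\eps^2)$ (Theorem \ref{near}).
\item[(iii)] For orthogonal jumps driven by a fast irreducible chain, the effective regimes are the inequivalent irreducible components of the group generated by the jumps along cycles. We also compute the fast-switching limit of the tracking problem of \cite{DWXZ}.
\end{itemize}
Two ideas are borrowed. The convergence step is a matrix version of the perturbed test function method of Evans \cite{Ev} and of the occupational measure method. The description of conserved quadratic forms comes from quantum Markov semigroups \cite{Fri,BN}, where it also underlies strong-coupling limits of linear evolutions \cite{BFNPY}. The main new step is to show that the limit, with control acting on both time scales, is again an SLQ problem of the class considered in \cite{DWXZ}.

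Section \ref{sec2} collects the tools. Section \ref{sec3} constructs the effective system and proves the two theorems. Section \ref{sec4} contains the applications, and Section \ref{sec5} gives numerical illustrations.

\section{Preliminary results}\label{sec2}
All spaces are real, Euclidean and finite-dimensional. Symmetric matrices are paired by $\ip PZ=\tr(PZ)$, and a star denotes the adjoint for this pairing. The letters $c,\kappa$ denote positive constants independent of $\eps$.

\begin{definition}\label{defsys}
A \emph{system} consists of finitely many regimes $i$ and arrows $e:i\to j$, where loops and parallel arrows are allowed. Each regime has a state space $\cX(i)$, a space $\cZ(i)$ of state-control pairs, a linear surjection $J(i):\cZ(i)\to\cX(i)$ and a linear map $K(i):\cZ(i)\to\cX(i)$. Each arrow has a linear map $G_e:\cZ(i)\to\cX(j)$. For symmetric matrices $P(i)$ on $\cX(i)$ we put
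\[
\cH(P)(i)=J(i)^\top P(i)K(i)+K(i)^\top P(i)J(i)+\sum_{e:i\to j}G_e^\top P(j)G_e .
\]
\end{definition}

Such data define a controlled process. Choose coordinates $z=(X,u)$ with $Jz=X$. In regime $i$, each of the $n_i$ outgoing arrows rings at rate one. When $e:i\to j$ rings, the regime becomes $j$ and the state becomes $G_ez$. Between rings, $\dot X=(K(i)+\frac{n_i}2J(i))z$. This is a model of the type in \cite{DWXZ}. Indeed, loops and parallel arrows disappear if the regime records the last arrow and the parity of the number of rings. Dimensions can be equalized by adding idle controls and costless, decoupled, stable states.

Conversely, for $l=0,1$ let $\cH_l$ be the operator with $J(i)=(I\ \ 0)$,
\[
K^l(i)=(A_l(i)\ \ B_l(i))-\sum_{j\ne i}\pi^l_{ij}(E_j(i)\ \ F_j(i))+\tfrac12\pi^l_{ii}J(i),
\]
a loop $(C_l(i)\ \ D_l(i))$ at $i$, and arrows $\sqrt{\pi^l_{ij}}\,(I+E_j(i)\ \ F_j(i))$ from $i$ to $j\ne i$. The operator of \eqref{state} is
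\[
\cH^\eps=\eps^{-1}\cH_0+\cH_1 .
\]
In both settings, It\^o's formula shows that $\ip{P(\alpha)X}X$ has drift $\ip{\cH(P)(\alpha)z}z$. As in \cite[Lemma 3.1]{DWXZ}, every admissible control therefore satisfies
\begin{equation}\label{ito}
\cJ(x,i;u)=\ip{P(i)x}x+\mathbb E\int_0^\infty\ip{(\cH(P)+\cQ)(\alpha_t)z}z\,dt .
\end{equation}

A \emph{feedback} is a family $\Lambda$ of right inverses of the $J(i)$; in coordinates, $\Lambda x=(x,\Theta x)$. The operator $\cL_\Lambda(P)=\Lambda^\top\cH(P)\Lambda$ generates an order-preserving semigroup, whose adjoint propagates the second moments of the closed loop. We call $\Lambda$ stabilizing if this semigroup tends to zero, and the system stabilizable if such a $\Lambda$ exists. By the Lyapunov criterion, $\Lambda$ is stabilizing if and only if $\cL_\Lambda(P)<0$ for some $P\ge0$, and also if and only if $\cL_\Lambda^*(\Xi)<0$ for some $\Xi\ge0$. By the extended Schur lemma, $P$ is a static stabilizing solution of the CAREs of \cite{DWXZ} precisely when
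\begin{equation}\label{care}
\cH(P)+\cQ\ge0,\qquad(\cH(P)+\cQ)\Lambda=0\quad\text{for some stabilizing }\Lambda .
\end{equation}
In that case \eqref{ito} shows that $\Lambda$ is optimal.

We regard $J,K,G_e,\cQ$ as block matrices on $\cX=\bigoplus_i\cX(i)$ and $\cZ=\bigoplus_i\cZ(i)$. The formulas
\begin{equation}\label{merged}
\cH(P)=J^\top PK+K^\top PJ+\sum_eG_e^\top PG_e,\qquad
\cH^*(Z)=KZJ^\top+JZK^\top+\sum_eG_eZG_e^\top
\end{equation}
then make sense for all symmetric $P$ and $Z$, and define a system with one regime.

\begin{lemma}\label{elem}
\begin{itemize}
\item[(i)] Let $Z\ge0$ and $\Xi=JZJ^\top$. There is a right inverse $\Lambda$ of $J$, block diagonal if $Z$ is, such that
\[
ZJ^\top=\Lambda\Xi,\qquad Z':=Z-\Lambda\Xi\Lambda^\top\ge0,\qquad JZ'=0,\qquad\cL_\Lambda^*(\Xi)\le\cH^*(Z).
\]
\item[(ii)] If $\Xi\ge0$ and $a\Xi+\Xi a^\top+\sum_eg_e\Xi g_e^\top\le0$, then $\ran\Xi$ is invariant under $a$ and all $g_e$.
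\item[(iii)] Let the system be stabilizable. Suppose that the solutions of $d\xi=a\xi\,dt+\sum_eg_e\xi\,dw_e$, with independent Brownian motions $w_e$, are bounded in mean square. Then
\[
J^\top Ya+K^\top Y+\sum_eG_e^\top Yg_e=0\quad\Longrightarrow\quad Y=0 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $\Lambda=ZJ^\top\Xi^\dagger$ on $\ran\Xi$, and any right inverse on $\ker\Xi$. Then $Z'=(I-\Lambda J)Z(I-\Lambda J)^\top$ and $\cH^*(Z')=\sum_eG_eZ'G_e^\top\ge0$.

(ii) At $\xi\in\ker\Xi$, the quadratic form of the given matrix equals $\sum_e|\Xi^{1/2}g_e^\top\xi|^2$. Hence $\Xi g_e^\top\xi=0$. The matrix is semidefinite, so it annihilates $\xi$, and this gives $\Xi a^\top\xi=0$.

(iii) Let $\Lambda$ be stabilizing, and let $dX=K\Lambda X\,dt+\sum_eG_e\Lambda X\,dw_e$. Then $\mathbb E|X(t)|^2=\ip{e^{t\cL_\Lambda}(I)X(0)}{X(0)}\to0$. Multiplying the equation for $Y$ by $\Lambda^\top$ shows that $\mathbb E\ip{X(t)}{Y\xi(t)}$ is constant. It is therefore zero for all initial values.
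\end{proof}

Parts (i) and (ii) of the next proposition are standard in substance \cite{AZ,LZA,Damm}. We prove them in the form needed here.

\begin{proposition}\label{lq}
\begin{itemize}
\item[(i)] A system is stabilizable if and only if no nonzero $P\ge0$ satisfies $\cH(P)\ge0$.
\item[(ii)] Let the system be stabilizable, and let $\cH(P)+\cQ\ge0$ have a solution $P_*$. Then this inequality has a largest solution $P$, the value function is $\ip{P(i)x}x$, and
\begin{equation}\label{dual}
\ip P\Xi=\inf\{\ip\cQ Z:\ Z\ge0,\ \cH^*(Z)=-\Xi\}\qquad\text{for all }\Xi\ge0 .
\end{equation}
\item[(iii)] If in addition $P>P_*$, then $P$ satisfies \eqref{care}.
\end{itemize}
\end{proposition}
\begin{proof}
(i) By separation, the second condition means that $\cH^*(Z)<0$ for some $Z\ge0$. Such a $Z$ gives a stabilizing feedback by Lemma \ref{elem}(i). Conversely, a stabilizing $\Lambda$ gives such a $Z$ of the form $\Lambda\Xi\Lambda^\top$.

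(ii) By \eqref{ito}, we may replace $\cQ$ by $\cH(P_*)+\cQ$. Thus assume $P_*=0$ and $\cQ\ge0$.

For $\cQ>0$ we use Kleinman's iteration. Given a stabilizing $\Lambda_k$, let $P_k\ge0$ solve $\Lambda_k^\top(\cH(P_k)+\cQ)\Lambda_k=0$. The form $\cH(P_k)+\cQ$ is positive definite on $\ker J$. Let $\Lambda_{k+1}x$ minimize it on $J^{-1}x$. Then $\Lambda_{k+1}^\top(\cH(P_k)+\cQ)\Lambda_{k+1}\le0$, so $\Lambda_{k+1}$ is stabilizing and $P_{k+1}\le P_k$. The limits $P\ge0$ and $\Lambda$ satisfy \eqref{care}, stability being a consequence of $\cL_\Lambda(P)<0$. By \eqref{ito}, $P$ gives the value and dominates every solution.

For $\cQ\ge0$, let $(P_\eta,\Lambda_\eta)$ be the pair obtained for $\cQ+\eta I$. As $\eta\downarrow0$, $P_\eta$ decreases to a solution $P$ that dominates all others. Exchanging the infima over $\eta$ and $u$ identifies the value. In \eqref{dual}, the inequality $\le$ follows from $\ip{\cH(P)+\cQ}Z\ge0$. For the converse take $Z=\Lambda_\eta\Xi_\eta\Lambda_\eta^\top$ with $\cL_{\Lambda_\eta}^*(\Xi_\eta)=-\Xi$. Then $\ip\cQ Z\le\ip{P_\eta}\Xi$.

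(iii) Now $P>0$ and $\cQ\ge0$. Suppose that $Jv=0$ and $\ip{(\cH(P)+\cQ)v}v=0$. Then $\cQ v=0$ and $G_ev=0$ for all $e$. Moreover $0=(\cH(P)+\cQ)v=J^\top PKv$, so $Kv=0$. Such controls have no effect, and we discard them. After that, $\cH(P)+\cQ$ is positive definite on $\ker J$. Hence $\Lambda_\eta$ converges to a feedback $\Lambda$ with $(\cH(P)+\cQ)\Lambda=0$.

Since $\cL_\Lambda(P)=-\Lambda^\top\cQ\Lambda\le0$, the closed loop is bounded in mean square. If it is not stable, the Perron--Frobenius theorem for cones gives a nonzero $\Xi\ge0$ with $\cL_\Lambda^*(\Xi)=0$. Pairing with $P$ yields $\cQ\Lambda\Xi=0$, and so $\cH(P)\Lambda\Xi=0$. By Lemma \ref{elem}(ii), $K\Lambda$ and $G_e\Lambda$ restrict to maps $a,g_e$ on $\ran\Xi$. Lemma \ref{elem}(iii) with $Y=P|_{\ran\Xi}$ now contradicts $P>0$.
\end{proof}

\begin{remark}\label{blocks}\rm
The operator \eqref{merged} commutes with conjugation by the matrices $\bigoplus_i(\pm I)$. Averaging over the signs shows that the block diagonal part of a solution of any matrix inequality below is again a solution. A largest solution is invariant under these conjugations and hence block diagonal. We may therefore use arbitrary symmetric matrices or block diagonal ones, as convenient.
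\end{remark}

We next consider uncontrolled dynamics that conserve $\mathbb E|X|^2$. Let $a,g_e$ act on a space $\cX_s$, put $\ell(p)=a^\top p+pa+\sum_eg_e^\top pg_e$, and assume
\begin{equation}\label{cons}
\ell(I)=0,\qquad\ell^*(\Xi^\circ)=0\quad\text{for some }\Xi^\circ>0 .
\end{equation}
Let $\mathfrak B$ be the algebra generated by $I$, $a$, the $g_e$ and their transposes, and let $\mathfrak A$ be its commutant. The space $\cX_s$ is an orthogonal sum of irreducible $\mathfrak B$-invariant subspaces. Choose one subspace from each isomorphism class, call them $H_1,\dots,H_q$, and set
\[
M_k=\operatorname{Hom}_{\mathfrak B}(H_k,\cX_s),\qquad\mathbb D_k=\operatorname{Hom}_{\mathfrak B}(H_k,H_k).
\]
Symmetric elements of $\mathbb D_k$ are scalar, because their eigenspaces are invariant. In particular $y^\top y$ is scalar for $y\in M_k$, and each element of $\mathbb D_k$ is a multiple of an orthogonal map. Parts (i)--(iii) below are real versions of results of Frigerio \cite{Fri} and Baumgartner and Narnhofer \cite{BN}.

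\begin{lemma}\label{alg}
Assume \eqref{cons}.
\begin{itemize}
\item[(i)] A symmetric $p$ satisfies $\ell(p)=0$ if and only if $p\in\mathfrak A$.
\item[(ii)] There is a unique symmetric $\sigma_k$ on $H_k$ with $\ell^*(\sigma_k)=0$ and $\tr\sigma_k=1$. It is positive definite and commutes with $\mathbb D_k$.
\item[(iii)] Every $\Xi\ge0$ with $\ell^*(\Xi)=0$ is a sum $\sum_ly_l\sigma_{k_l}y_l^\top$, where the $y_l\in M_{k_l}$ are nonzero and have orthogonal ranges.
\item[(iv)] Give $M_k$ the inner product $\tr(\sigma_ky^\top y')$. For $h$ in an orthonormal basis of $H_k$, put $\Psi_{k,h}y=(\dim\mathbb D_k)^{-1/2}yh$. For symmetric matrices $\wP(k)$ on $M_k$, put
\[
\iota(\wP)=\sum_{k,h}\Psi_{k,h}\wP(k)\Psi_{k,h}^\top .
\]
Then $\iota(\wP)$ is unchanged when $\wP(k)$ is conjugated by $y\mapsto yd$, with $d\in\mathbb D_k$ orthogonal. Call $\wP$ \emph{invariant} if it is fixed by all these conjugations. This holds if and only if there is a symmetric $p\in\mathfrak A$ with $\wP(k)y=py$ for all $k$ and $y\in M_k$. In that case $\iota(\wP)=p$.
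\end{itemize}
\end{lemma}
\begin{proof}
(i) If $p\in\mathfrak A$, then $\ell(p)=\ell(I)p=0$. Conversely, for symmetric $p$,
\[
\ell(p^2)-p\ell(p)-\ell(p)p+p\ell(I)p=\sum_e(pg_e-g_ep)^\top(pg_e-g_ep).
\]
If $\ell(p)=0$, pairing with $\Xi^\circ$ shows that $p$ commutes with each $g_e$. Then $0=\ell(p)-\ell(I)p=pa-ap$. Transposing these relations gives $p\in\mathfrak A$.

(ii) The compression of $\Xi^\circ$ to $H_k$ is positive definite and is annihilated by $\ell^*$. By (i), the kernel of $\ell$ on symmetric matrices over $H_k$ has dimension one. So does that of $\ell^*$. Uniqueness gives $d\sigma_kd^\top=\sigma_k$ for orthogonal $d\in\mathbb D_k$.

(iii) Fix isometries $v_l\in M_{k_l}$ whose ranges decompose $\cX_s$ orthogonally, and let $\sigma=\sum_lv_l\sigma_{k_l}v_l^\top$. Each $y\in M_k$ equals $\sum_{k_l=k}v_l(v_l^\top y)$ with $v_l^\top y\in\mathbb D_k$. Hence $\sigma y=y\sigma_k$, and $\sigma$ commutes with $\mathfrak A$. Thus $p\mapsto p\sigma$ maps $\ker\ell$ injectively into $\ker\ell^*$, and it is onto by dimension. Write $\Xi=p\sigma$. Then $p\ge0$, and we split each eigenspace of $p$ into irreducible subspaces.

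(iv) The first claim holds because $\iota$ does not depend on the bases of the $H_k$. An orthonormal basis of $M_k$ is formed by the $v_ld$ with $k_l=k$ and $d$ in an orthonormal basis of $\mathbb D_k$. Using it, we get $\sum_{k,h}\Psi_{k,h}\Psi_{k,h}^\top=\sum_lv_lv_l^\top=I$. If $\wP(k)y=py$ with $p\in\mathfrak A$, then $\wP$ is invariant and $\Psi_{k,h}\wP(k)=p\Psi_{k,h}$. So $\iota(\wP)=p$, and $p$ is symmetric. Conversely, if $\wP$ is invariant, then $p=\sum_l(\wP(k_l)v_l)v_l^\top$ belongs to $\mathfrak A$ and satisfies $py=\wP(k)y$.
\end{proof}

\section{Main results}\label{sec3}
From now on $\cX=\mathbb R^{nL}$ and $\cZ=\mathbb R^{(n+m)L}$. We write $(J,K,G_e)$ for the data of the fast operator $\cH_0$, and
\[
\cH_1(P)=J^\top PK^1+(K^1)^\top PJ+\Phi(P),\qquad\Phi(P)=\sum_e(G^1_e)^\top PG^1_e .
\]
Our only assumption concerns the weights.

\medskip\noindent\textbf{(H).} There are symmetric $P,P'$ with $\cH_0(P)\ge0$ and $\cH_0(P')+\cH_1(P)+\cQ>0$.

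\medskip\noindent If $\cQ>0$, one can take $P=P'=0$. Introduce the cone of stationary second moments of the fast system and an associated convex set:
\begin{align*}
\cC&=\{Z\ge0:\ \cH_0^*(Z)=0\},\\
\cP(\cQ)&=\{P:\ \cH_0(P)\ge0,\ \ \ip{\cH_1(P)+\cQ}Z\ge0\text{ for all }Z\in\cC\}.
\end{align*}

\begin{lemma}\label{test}
\begin{itemize}
\item[(i)] If $\eps_k\to0$, $P_k\to P$, $\cQ_k\to\cQ$ and $\cH^{\eps_k}(P_k)+\cQ_k\ge0$, then $P\in\cP(\cQ)$.
\item[(ii)] If $P\in\cP(\cQ-\delta I)$ with $\delta>0$, then there is $P'$ with $\cH_0(P')+\cH_1(P)+\cQ>0$. Consequently $\cH^\eps(P+\eps P')+\cQ\ge cI$ for small $\eps$.
\end{itemize}
In particular, (H) holds if and only if $\cP(\cQ-\delta I)\ne\emptyset$ for some $\delta>0$.
\end{lemma}
\begin{proof}
(i) Multiplying by $\eps_k$ gives $\cH_0(P)\ge0$. Pairing with $Z\in\cC$ removes the fast term and gives the other condition.

(ii) If no such $P'$ exists, the affine space $\cH_1(P)+\cQ+\ran\cH_0$ misses the open cone of positive definite matrices. Separation gives a nonzero $Z\in\cC$ with $\ip{\cH_1(P)+\cQ}Z\le0$. But this pairing is at least $\delta\tr Z$.
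\end{proof}

Convergence is governed by the following condition.

\medskip\noindent\textbf{(S).} The set $\cP(0)$ contains no nonzero $P\ge0$.

\begin{proposition}\label{soft}
Assume (H). If (S) fails, then $V^\eps(x,i)\to+\infty$ for some $(x,i)$. If (S) holds, then for small $\eps$ the CAREs of Problem (M-SLQ)$^\eps_\infty$ have a static stabilizing solution $P^\eps(\cQ)$. It converges to a matrix $P^0(\cQ)$, which is the largest element of $\cP(\cQ)$, and
\begin{equation}\label{sandwich}
-\kappa P^0(I)\le P^0(\cQ)\le\kappa P^0(I).
\end{equation}
\end{proposition}
\begin{proof}
Fix $P_*\in\cP(\cQ-\delta I)$. Suppose that $P\in\cP(0)$ is nonzero and $P\ge0$. Then $P_*+tP\in\cP(\cQ-\delta I)$ for all $t>0$. By Lemma \ref{test}(ii) and \eqref{ito},
\[
\liminf_{\eps\to0}V^\eps(x,i)\ge\ip{(P_*(i)+tP(i))x}x .
\]
Letting $t\to\infty$ proves the first claim.

Assume (S). If $\cH^\eps$ were not stabilizable along a sequence $\eps\to0$, we could normalize the matrices given by Proposition \ref{lq}(i). By Lemma \ref{test}(i), a limit point would violate (S). So $\cH^\eps$ is stabilizable for small $\eps$. Lemma \ref{test}(ii) provides a bounded block diagonal family $P_*^\eps$ with
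\begin{equation}\label{strict}
\cH^\eps(P_*^\eps)+\cQ\ge cI .
\end{equation}
Hence the largest solution $P^\eps$ exists. As \eqref{strict} is strict, $P^\eps>P_*^\eps$, and Proposition \ref{lq}(iii) applies.

The family $P^\eps$ is bounded below. If it were unbounded as $\eps\to0$, a limit point of $P^\eps/|P^\eps|$ would again violate (S). Let $P^0$ be any limit point of $P^\eps$. By Lemma \ref{test}, $P^0$ belongs to $\cP(\cQ)$ and dominates $\cP(\cQ-\delta'I)$ for every $\delta'>0$. For $P\in\cP(\cQ)$ and $0<t<1$,
\begin{equation}\label{convex}
(1-t)P+tP_*\in\cP(\cQ-t\delta I).
\end{equation}
So $P^0\ge P$. Thus $P^0$ is the largest element of $\cP(\cQ)$, and the whole family converges.

For \eqref{sandwich}, let $z_0$ be the optimal process from $(x,i)$ for the weight $I$. Its squared $L^2$ norm is $\|z_0\|^2=\ip{P^\eps(I)(i)x}x$. Every admissible process is $z_0+z_1$, where $z_1$ starts from the zero state. By \eqref{ito} and \eqref{strict}, the $\cQ$-cost of $z_1$ is at least $c\|z_1\|^2$. The cost of $z_0+z_1$ is therefore at least
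\[
-|\cQ|\,\|z_0\|^2-2|\cQ|\,\|z_0\|\,\|z_1\|+c\|z_1\|^2\ge-\kappa\|z_0\|^2 .
\]
The cost of $z_0$ is at most $|\cQ|\,\|z_0\|^2$. Now let $\eps\to0$.
\end{proof}

It remains to recognize $P^0(\cQ)$ as the value of a control problem. We split the fast dynamics into three parts. The construction uses neither (H) nor (S).

The first part consists of the states that the fast system can drive to zero. Let $\cX_f$ be the sum of the ranges of all $\Xi\ge0$ of the form $\Xi=-\cH_0^*(Z)$ with $Z\ge0$, and let
\[
\cZ_f=\{z:\ Jz\in\cX_f,\ Kz\in\cX_f,\ G_ez\in\cX_f\text{ for all }e\}.
\]

\begin{lemma}\label{fluct}
\begin{itemize}
\item[(i)] If $Z\ge0$ and $\cH_0^*(Z)\le0$, there is $Z_f$ with $0\le Z_f\le Z$, $\ran Z_f\subset\cZ_f$ and $\cH_0^*(Z_f)=\cH_0^*(Z)$.
\item[(ii)] The restrictions of $J,K,G_e$ to $\cZ_f$ form a stabilizable system $\cH_f$ with state space $\cX_f$.
\item[(iii)] If $P\ge0$ and $\cH_0(P)\ge0$, then $P\cX_f=0$.
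\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\Xi_0=-\cH_0^*(Z)$. Take $\Lambda$ from Lemma \ref{elem}(i), and set $\Xi_t=e^{t\cL_\Lambda^*}\Xi_0$ for the fast closed loop. Since $\cL_\Lambda^*(JZJ^\top)\le-\Xi_0$, we have
\[
\Xi_f:=\int_0^\infty\Xi_t\,dt\le JZJ^\top .
\]
So $\Xi_t$ decays exponentially, $\cL_\Lambda^*(\Xi_f)=-\Xi_0$, and $\cL_\Lambda^*(\int_0^\infty t\,\Xi_t\,dt)=-\Xi_f$. The last identity gives $\ran\Xi_f\subset\cX_f$. By Lemma \ref{elem}(ii), $\ran\Xi_f$ is invariant under $K\Lambda$ and all $G_e\Lambda$. Take $Z_f=\Lambda\Xi_f\Lambda^\top$.

(ii) By summing finitely many $Z$, arrange that $\ran\Xi_0=\cX_f$. Then $\ran\Xi_f=\cX_f$, so $J\cZ_f=\cX_f$. Also $\cH_f^*(Z_f)<0$ on $\cX_f$, which implies stabilizability.

(iii) For the same $\Xi_0$ we have $\ip P{\Xi_0}=-\ip{\cH_0(P)}Z\le0$.
\end{proof}

Choose $P^\circ$ of maximal rank in the convex cone $\{P\ge0:\cH_0(P)\ge0\}$, and write $P^\circ=T^\top T$ with $T:\cX\to\cY$ onto. Every element of this cone vanishes on $\ker T$, and $\cX_f\subset\ker T$. Choose $Z^\circ$ of maximal rank in $\cC$. Its range $\cZ^\circ$ contains the range of every element of $\cC$. Put
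\[
\cX_s=TJ\cZ^\circ,\qquad\cX_b=\cY\ominus\cX_s,
\]
and let $T_s,T_b$ be the corresponding components of $T$. The maps $(T_bJ,T_bK,T_bG_e)$ on $\cZ$ define a system $\cH_b$ with state space $\cX_b$. The next lemma shows that the fast motion on $\cX_s$ is uncontrolled and conservative.

\begin{lemma}\label{core}
\begin{itemize}
\item[(i)] There are linear maps $a,g_e$ on $\cX_s$ that satisfy \eqref{cons} and
\begin{equation}\label{auto}
TKz=aTJz,\qquad TG_ez=g_eTJz\qquad(z\in\cZ^\circ).
\end{equation}
\item[(ii)] Let $\mathfrak A$ be the associated commutant, and put $\Gamma_e=T_sG_e-g_eT_sJ$. Every symmetric $p\in\mathfrak A$ satisfies
\[
\cH_0(T_s^\top pT_s)=\sum_e\Gamma_e^\top p\,\Gamma_e .
\]
\item[(iii)] Suppose that $\cH_b$ is stabilizable. If $\cH_0(P)\ge0$ and $P$ vanishes on $\ker T$, then $P=T_s^\top pT_s+T_b^\top P_bT_b$ with symmetric $p\in\mathfrak A$ and $P_b$.
\end{itemize}
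\end{lemma}
\begin{proof}
Since $\ip{\cH_0(P)}{Z^\circ}=0$ for every $P$,
\begin{equation}\label{kill}
\cH_0(P)\ge0\quad\Longrightarrow\quad\cH_0(P)\cZ^\circ=0 .
\end{equation}

(i) Let $z\in\cZ^\circ$ and $TJz=0$. Then $0=\ip{\cH_0(P^\circ)z}z=\sum_e|TG_ez|^2$. It follows that $0=\cH_0(P^\circ)z=(TJ)^\top TKz$, so $TKz=0$. Hence \eqref{auto} defines maps $a,g_e:\cX_s\to\cY$, which we extend by zero on $\cX_b$. The matrix $\Xi^\circ=TJZ^\circ(TJ)^\top$ has range $\cX_s$, and $T\cH_0^*(Z^\circ)T^\top=0$ reads
\[
a\Xi^\circ+\Xi^\circ a^\top+\sum_eg_e\Xi^\circ g_e^\top=0 .
\]
By Lemma \ref{elem}(ii), $a$ and $g_e$ map $\cX_s$ into itself. Finally, $\ell(I)=0$ says that the form $\cH_0(P^\circ)$ vanishes on $\cZ^\circ$.

(ii) By \eqref{kill} and \eqref{auto},
\[
(T_sJ)^\top a+(T_sK)^\top+\sum_e(T_sG_e)^\top g_e=0 .
\]
Transposing and using $\ell(I)=0$, we get $T_sK=aT_sJ-\sum_eg_e^\top\Gamma_e$. Substitute this and $T_sG_e=g_eT_sJ+\Gamma_e$ into $\cH_0(T_s^\top pT_s)$. The terms without $\Gamma_e$ sum to $(T_sJ)^\top\ell(p)T_sJ=0$. The terms linear in $\Gamma_e$ cancel because $pg_e^\top=g_e^\top p$.

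(iii) Write $P=T^\top\left(\begin{smallmatrix}p&Y^\top\\Y&P_b\end{smallmatrix}\right)T$. The form $\cH_0(P)$ vanishes on $\cZ^\circ$, so $\ell(p)=0$ and $p\in\mathfrak A$. The maps $\Gamma_e,T_bJ,T_bK,T_bG_e$ all vanish on $\cZ^\circ$. In view of (ii), relation \eqref{kill} reduces to
\[
(T_bJ)^\top Ya+(T_bK)^\top Y+\sum_e(T_bG_e)^\top Yg_e=0 .
\]
Lemma \ref{elem}(iii) gives $Y=0$.
\end{proof}

Let $H_k,M_k,\mathbb D_k,\sigma_k,\iota$ be the objects of Lemma \ref{alg} for these $a,g_e$. The spaces $M_k$ will be effective state spaces. For a linear map $\zeta:H_k\to\cZ$, put $\Delta_e\zeta=G_e\zeta-J\zeta g_e$. Let $\cZ_k$ be the linear space of all $\zeta$ such that
\begin{gather}
K\zeta\sigma_k+J\zeta\sigma_ka^\top+\sum_eG_e\zeta\sigma_kg_e^\top=0,\label{equil}\\
TJ\zeta\in M_k,\qquad\ran\Delta_e\zeta\subset\cX_f\quad\text{for all }e.\notag
\end{gather}
This space is invariant under $\zeta\mapsto\zeta d$ for $d\in\mathbb D_k$. When $H_k=\mathbb R$ and $a=g_e=0$, equation \eqref{equil} is the familiar quasi-steady-state condition $K\zeta=0$. In general, eliminating $K\zeta\sigma_k$ by \eqref{equil} and using $\ell^*(\sigma_k)=0$ gives
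\begin{equation}\label{source}
\cH_0^*(\zeta\sigma_k\zeta^\top)=\sum_e(\Delta_e\zeta)\sigma_k(\Delta_e\zeta)^\top\ge0 .
\end{equation}

\begin{lemma}\label{decomp}
Every $Z\in\cC$ can be written as
\[
Z=\sum_l\zeta_l\sigma_{k_l}\zeta_l^\top+Z_f+Z'',
\]
where $\zeta_l\in\cZ_{k_l}$, $Z_f\ge0$, $\ran Z_f\subset\cZ_f$, $Z''\in\cC$ and $TJZ''=0$. Moreover, $\zeta\mapsto TJ\zeta$ maps $\cZ_k$ onto $M_k$.
\end{lemma}
\begin{proof}
By \eqref{auto}, the matrix $\Xi=TJZ(TJ)^\top$ lives on $\cX_s$ and satisfies $\ell^*(\Xi)=0$. Write $\Xi=\sum_ly_l\sigma_{k_l}y_l^\top$ as in Lemma \ref{alg}(iii). Apply Lemma \ref{elem}(i) to the surjection $TJ$. It gives a right inverse $\Lambda$ of $TJ$ with
\[
Z(TJ)^\top=\Lambda\Xi,\qquad Z=\Lambda\Xi\Lambda^\top+Z',\qquad Z'\ge0,\qquad TJZ'=0 .
\]
Put $\zeta_l=\Lambda y_l$, so that $TJ\zeta_l=y_l$. By \eqref{auto}, the identity $\cH_0^*(Z)T^\top=0$ reads
\[
K\Lambda\Xi+J\Lambda\Xi a^\top+\sum_eG_e\Lambda\Xi g_e^\top=0 .
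\]
Multiply on the right by $y_l$. This map intertwines $a^\top$ and the $g_e^\top$, and $\Xi y_l$ is a positive multiple of $y_l\sigma_{k_l}$. Hence $\zeta_l$ satisfies \eqref{equil}. By \eqref{source},
\[
\cH_0^*(Z')=-\sum_{l,e}(\Delta_e\zeta_l)\sigma_{k_l}(\Delta_e\zeta_l)^\top .
\]
The definition of $\cX_f$ now gives $\ran\Delta_e\zeta_l\subset\cX_f$, so $\zeta_l\in\cZ_{k_l}$. Take $Z_f\le Z'$ from Lemma \ref{fluct}(i), and set $Z''=Z'-Z_f$.

For $Z=Z^\circ$, the ranges of the $y_l$ span $\cX_s$. Any $y\in M_k$ is then $\sum_{k_l=k}y_ld_l$ with $d_l\in\mathbb D_k$, and it is the image of $\sum_{k_l=k}\zeta_ld_l$.
\end{proof}

\begin{definition}\label{defeff}
The \emph{effective system} has regimes $1,\dots,q$, a fluctuation regime $f$ and a boundary-layer regime $b$, with the following spaces and weights.
\begin{center}\rm
\begin{tabular}{ccccc}
\toprule
Regime&States&State-control pairs&State map&Running cost $\wQ$\\
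\midrule
$k$&$M_k$&$\zeta\in\cZ_k$&$TJ\zeta$&$\tr(\sigma_k\zeta^\top\cQ\zeta)$\\
$f$&$\cX_f$&$z\in\cZ_f$&$Jz$&$\ip{\cQ z}z$\\
$b$&$\cX_b$&$z\in\cZ$&$T_bJz$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Define $K_k:\cZ_k\to M_k$ by $\ip y{K_k\zeta}=\tr(\sigma_ky^\top T_sK^1\zeta)$ for $y\in M_k$. For a family $\wP$ of symmetric matrices on the state spaces, put
\[
\cI(\wP)=T_s^\top\iota(\wP)T_s+T_b^\top\wP(b)T_b .
\]
The operator $\wH$ of the effective system is given by
\begin{align*}
\ip{\wH(\wP)(k)\zeta}\zeta&=2\ip{\wP(k)TJ\zeta}{K_k\zeta}
+\tr\Big(\sigma_k\Big[\zeta^\top\Phi(\cI(\wP))\zeta+\sum_e(\Delta_e\zeta)^\top\wP(f)\Delta_e\zeta\Big]\Big),\\
\wH(\wP)(f)&=\cH_f(\wP(f))+\Phi(\cI(\wP))|_{\cZ_f},\\
\wH(\wP)(b)&=\cH_b(\wP(b))+\sum_e\Gamma_e^\top\iota(\wP)\Gamma_e ,
\end{align*}
where $|_{\cZ_f}$ denotes restriction of a quadratic form.
\end{definition}

The state maps are onto. Apart from the drift terms, each expression above is a finite sum of forms $\ip{\wP(j)Gz}{Gz}$ with $G$ linear; to see this, expand the traces in eigenbases of the $\sigma_k$. So this is a system in the sense of Definition \ref{defsys}. Since $\dim\mathbb D_k\le\dim H_k$ and $\cX_f\subset\ker T$, its state dimensions add up to at most $nL$. Its dynamics do not involve $\eps$ or $\cQ$.

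\begin{lemma}\label{corr}
\begin{itemize}
\item[(i)] Let $\wH(\wP)+\wQ\ge0$. Suppose that $\cI(\wP)\ge P_*$ for some $P_*\in\cP(\cQ)$ vanishing on $\ker T$. Then $\cI(\wP)\in\cP(\cQ)$.
\item[(ii)] Let $\cH_b$ be stabilizable, and let $P\in\cP(\cQ)$ vanish on $\ker T$. Suppose either that $P\in\cP(\cQ-\delta I)$ for some $\delta>0$, or that $\cQ=0$ and $P\ge0$. Then $P=\cI(\wP)$ for a solution of $\wH(\wP)+\wQ\ge0$. In the second case one can take $\wP\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
For orthogonal $d\in\mathbb D_k$, the maps $y\mapsto yd$ and $\zeta\mapsto\zeta d$ are symmetries of $\wH$ and $\wQ$, by Lemma \ref{alg}(ii) and (iv). Averaging over these compact groups turns a solution into an invariant solution with the same $\cI(\wP)$. For invariant $\wP$ and $P=\cI(\wP)$, we have
\begin{equation}\label{three}
\begin{aligned}
\ip{\wH(\wP)(k)\zeta}\zeta&=\ip{\cH_1(P)}{\zeta\sigma_k\zeta^\top}+\ip{\wP(f)}{\cH_0^*(\zeta\sigma_k\zeta^\top)},\\
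\wH(\wP)(f)&=\cH_f(\wP(f))+\cH_1(P)|_{\cZ_f},\\
\wH(\wP)(b)&=\cH_0(P).
\end{aligned}
\end{equation}
The first line uses \eqref{source} and $PJ\zeta=T_s^\top(\wP(k)TJ\zeta)$. The second uses $PJ\cZ_f=0$. The third is Lemma \ref{core}(ii).

(i) We may take $\wP$ invariant. Then $\cH_0(P)\ge0$ by \eqref{three}. Decompose $Z\in\cC$ as in Lemma \ref{decomp}. Evaluate the inequality of regime $k_l$ at $\zeta_l$, pair that of regime $f$ with $Z_f$, and add. The terms with $\wP(f)$ cancel because $\cH_0^*(Z-Z'')=0$. Thus $\ip{\cH_1(P)+\cQ}{Z-Z''}\ge0$. Since $(P-P_*)JZ''=0$, we also have
\[
\ip{\cH_1(P)+\cQ}{Z''}=\ip{\cH_1(P_*)+\cQ}{Z''}+\ip{\Phi(P-P_*)}{Z''}\ge0 .
\]

(ii) Take $p,P_b$ from Lemma \ref{core}(iii), and put $\wP(k)y=py$ and $\wP(b)=P_b$. The inequality
\[
\cH_f(P_f)+(\cH_1(P)+\cQ)|_{\cZ_f}\ge0
\]
has a solution. In the first case, restrict the form $P'$ of Lemma \ref{test}(ii) to $\cX_f$. In the second, take $P_f=0$. Let $\wP(f)$ be the largest solution. By \eqref{three}, the inequalities of regimes $f$ and $b$ hold.

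Let $\zeta\in\cZ_k$ and $\Xi=\cH_0^*(\zeta\sigma_k\zeta^\top)$, which is positive semidefinite on $\cX_f$. If $Z_f\ge0$ on $\cZ_f$ and $\cH_f^*(Z_f)=-\Xi$, then $\zeta\sigma_k\zeta^\top+Z_f\in\cC$. Therefore
\[
\ip{\cH_1(P)+\cQ}{\zeta\sigma_k\zeta^\top}+\ip{\cH_1(P)+\cQ}{Z_f}\ge0 .
\]
By \eqref{dual}, the infimum of the second term over these $Z_f$ is $\ip{\wP(f)}\Xi$. This is the inequality of regime $k$.
\end{proof}

We can now state the averaging principle.

\begin{theorem}\label{main}
Let the coefficients of \eqref{state} be arbitrary, and assume (H). The following are equivalent:
\begin{itemize}
\item[(a)] $\liminf_{\eps\to0}V^\eps(x,i)<+\infty$ for every $(x,i)$;
\item[(b)] condition (S) holds;
\item[(c)] the effective system is stabilizable.
\end{itemize}
When they hold, Problem (M-SLQ)$^\eps_\infty$ is closed-loop solvable for small $\eps$, and so is the effective problem. The static stabilizing solutions $P^\eps$ and $\wP$ of their CAREs satisfy
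\begin{equation}\label{limit}
\lim_{\eps\to0}P^\eps=\cI(\wP).
\end{equation}
In particular, $V^\eps(x,i)\to\ip{\cI(\wP)(i)x}x$ for every $(x,i)$.
\end{theorem}
\begin{proof}
The equivalence of (a) and (b), the solvability for small $\eps$, and the convergence $P^\eps\to P^0(\cQ)$ are contained in Proposition \ref{soft}.

\textbf{(b) implies (c).} Let $\wP\ge0$ and $\wH(\wP)\ge0$. By Proposition \ref{lq}(i), we must show that $\wP=0$. Averaging preserves traces, so we may take $\wP$ invariant. Lemma \ref{corr}(i) with $P_*=0$ gives $\cI(\wP)\in\cP(0)$, and (S) gives $\cI(\wP)=0$. Hence $\wP(b)=0$ and $\wP(k)=0$ for all $k$. Then $\cH_f(\wP(f))\ge0$, so $\wP(f)=0$ by Lemma \ref{fluct}(ii).

\textbf{(c) implies (b).} First, $\cH_b$ is stabilizable. Otherwise there is a nonzero $P_b\ge0$ with $\cH_b(P_b)\ge0$, and its extension by zero to the other regimes satisfies $\wH(\wP)\ge0$. Now let $P\in\cP(0)$ with $P\ge0$. It vanishes on $\ker T$. By Lemma \ref{corr}(ii), $P=\cI(\wP)$ with $\wP\ge0$ and $\wH(\wP)\ge0$. Thus $\wP=0$ and $P=0$.

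\textbf{Identification of the limit.} For small $\delta>0$ the weight $\cQ-\delta I$ satisfies (H). Put $P_\delta=P^0(\cQ-\delta I)$. The matrix $P^0(I)$ is positive semidefinite and $\cH_0(P^0(I))\ge0$, so it vanishes on $\ker T$. By \eqref{sandwich}, so does $P_\delta$.

By Lemma \ref{corr}(ii), $P_\delta$ is the image under $\cI$ of a solution of $\wH(\cdot)+\wQ\ge0$. This inequality therefore has a largest solution $\wP$, and $\cI(\wP)\ge P_\delta$. Lemma \ref{corr}(i) gives $\cI(\wP)\in\cP(\cQ)$. Hence
\[
P_\delta\le\cI(\wP)\le P^0(\cQ).
\]
By \eqref{convex}, $P_\delta\to P^0(\cQ)$ as $\delta\to0$. So $\cI(\wP)=P^0(\cQ)$.

\textbf{Solvability of the effective problem.} Let $\widehat I$ be the effective weight corresponding to $\cQ=I$. It is positive definite in the regimes $k$ and $f$. In regime $b$ we have $\wH(I)(b)=\cH_0(P^\circ)\ge0$. Therefore $\wH(cI)+\widehat I\ge0$ for small $c>0$.

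The previous step, applied to $\cQ-\delta I$, gives $\wP_*$ with $\wH(\wP_*)+\wQ-\delta\widehat I\ge0$. Both $\wP_*$ and $\wP_*+c\delta I$ then solve $\wH(\cdot)+\wQ\ge0$. Thus $\wP>\wP_*$, and Proposition \ref{lq}(iii) shows that $\wP$ is a static stabilizing solution.
\end{proof}

\begin{remark}\rm
Under (S), assumption (H) says exactly that the problems with weight $\cQ-\delta I$ have bounded static stabilizing solutions as $\eps\to0$, for some $\delta>0$. This follows from Lemma \ref{test} and Proposition \ref{soft}. When (S) fails, $V^\eps$ may still stay bounded at some initial pairs. Theorem \ref{main} does not identify those limits.
\end{remark}

\begin{remark}\rm
All three kinds of regime can occur together, even for $L=1$. Take $\cQ=I$, state $(x,y,w)$, scalar control $u$, and
\begin{gather*}
dx=-x\,dt+\eps^{-1/2}(w+u)\,dW_0,\qquad dy=-\eps^{-1}y\,dt+\eps^{-1/2}x\,dW_0,\\
dw=\eps^{-1}(2w+u)\,dt+y\,dW_1 .
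\end{gather*}
Here one can take $P^\circ=\operatorname{diag}(1,0,1)$, and $\cX_s,\cX_f,\cX_b$ are the axes of $x,y,w$. The effective CAREs are
\[
-2p_1+p_f+1=0,\qquad-2p_f+p_b+1=0,\qquad2p_b-p_b^2/p_1=0 .
\]
They describe a system that jumps around the cycle $1\to f\to b\to1$, the last jump being controlled. The stabilizing solution is $(p_1,p_f,p_b)=(3/2,2,3)$, so $P^\eps\to\operatorname{diag}(3/2,0,3)$.
\end{remark}

We turn to strategies. All matrices are now block diagonal, and $P^0=P^0(\cQ)$. Partition
\[
\cH_1(P)+\cQ=\begin{pmatrix}\mathcal M(P)&\mathcal B(P)\\\mathcal B(P)^\top&\mathcal N(P)\end{pmatrix}
\]
according to $z=(X,u)$. When $\mathcal N(P)>0$, put $\mathcal R(P)=\mathcal M(P)-\mathcal B(P)\mathcal N(P)^{-1}\mathcal B(P)^\top$.

\begin{theorem}\label{near}
Assume (H) and (S).
\begin{itemize}
\item[(i)] For every $\eta>0$ there are $Z_0\ge0$ and $Z_1\in\cC$ with
\[
\cH_0^*(Z_0)+\cH_1^*(Z_1)=-I,\qquad\ip\cQ{Z_1}\le\tr P^0+\eta .
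\]
For any such pair, put $Z^\eps=Z_1+\eps Z_0$. The feedback $\Lambda^\eps=Z^\eps J^\top(JZ^\eps J^\top)^{-1}$ is well defined and stabilizing for small $\eps$, and
\[
\limsup_{\eps\to0}\big[\cJ^\eps(x,i;\Lambda^\eps)-V^\eps(x,i)\big]\le\eta|x|^2 .
\]
\item[(ii)] Suppose that $B_0=D_0=0$ and $\pi^0_{ij}F_j(i)=0$ for $j\ne i$. Then $P^\eps=P^0+O(\eps)$ and $\mathcal N(P^0)>0$. The gain $\Theta^0=-\mathcal N(P^0)^{-1}\mathcal B(P^0)^\top$ is stabilizing for small $\eps$, and
\[
0\le\cJ^\eps(x,i;\Theta^0)-V^\eps(x,i)\le\kappa\eps^2|x|^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Consider the sublinear function
\[
v(\Xi)=\inf\{\ip\cQ{Z_1}:\ Z_0\ge0,\ Z_1\in\cC,\ \cH_0^*(Z_0)+\cH_1^*(Z_1)=-\Xi\}.
\]
Its linear minorants are exactly the maps $\ip P\cdot$ with $P\in\cP(\cQ)$. If $I$ were not interior to its domain, separation would give a nonzero $P\in\cP(0)$ with $\tr P\ge0$. This is impossible, because $P^0+P\in\cP(\cQ)$ forces $P\le0$. So $v$ has a subgradient at $I$, and $v(I)=\tr P^0$. This gives $Z_0$ and $Z_1$.

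Next, $(\cH^\eps)^*(Z^\eps)=-I+\eps\cH_1^*(Z_0)\le-(1-\kappa\eps)I$. For small $\eps$ this forces $JZ^\eps J^\top>0$, since the form on the left is nonnegative on $\ker(JZ^\eps J^\top)$. By Lemma \ref{elem}(i), $\Lambda^\eps$ is stabilizing. For $|x|\le1$, the time-integrated second moment of its process $z$, taken regime by regime, is at most $Z^\eps/(1-\kappa\eps)$. By \eqref{ito},
\[
\cJ^\eps(x,i;\Lambda^\eps)-V^\eps(x,i)\le\frac{\ip{\cH^\eps(P^\eps)+\cQ}{Z^\eps}}{1-\kappa\eps}\longrightarrow\ip\cQ{Z_1}-\tr P^0\le\eta .
\]

(ii) Here $\cH_0(P)=J^\top\cL_0(P)J$ for a linear operator $\cL_0$. By \eqref{strict}, $\mathcal N(P^\eps)\ge\mathcal N(P_*^\eps)\ge cI$. So $\mathcal N(P^0)>0$, and the optimal gains $\Theta^\eps$ converge to $\Theta^0$. The CAREs read $\cL_0(P^\eps)+\eps\mathcal R(P^\eps)=0$. As $\ran\cL_0$ is closed,
\begin{equation}\label{cell}
\cL_0(P^0)=0,\qquad\cL_0(P')+\mathcal R(P^0)=0\quad\text{for some }P'.
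\end{equation}

The matrices $U^\eps=P^\eps-P_*^\eps\ge0$ are bounded. By \eqref{care} and \eqref{strict}, the Lyapunov operator of the gain $\Theta^\eps$ sends $U^\eps$ to a matrix $\le-cI$. Replacing $\Theta^\eps$ by $\Theta^0$ changes this matrix by $o(1)$, because the gain enters only $\cH_1$. Hence both closed loops satisfy $\mathbb E\int_0^\infty|z|^2dt\le\kappa|x|^2$ for small $\eps$. By \eqref{cell},
\[
\ip{(\cH^\eps(P^0+\eps P')+\cQ)z}z=\ip{\mathcal N(P^0)(u-\Theta^0X)}{u-\Theta^0X}+O(\eps)|z|^2 .
\]
Applying \eqref{ito} with $P^0+\eps P'$ to the two closed loops yields
\[
\ip{P^0(i)x}x-\kappa\eps|x|^2\le V^\eps(x,i)\le\cJ^\eps(x,i;\Theta^0)\le\ip{P^0(i)x}x+\kappa\eps|x|^2 .
\]
Thus $P^\eps-P^0$ and $\Theta^\eps-\Theta^0$ are $O(\eps)$. Finally, by \eqref{ito} with $P^\eps$, the excess cost of $\Theta^0$ equals $\mathbb E\int_0^\infty|\mathcal N(P^\eps)^{1/2}(\Theta^0-\Theta^\eps)X|^2dt$. This is at most $\kappa\eps^2|x|^2$.
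\end{proof}

\section{Application to orthogonal jumps and wealth tracking}\label{sec4}
In this section $L\ge2$, $\Pi_1=0$, and $\Pi_0$ is irreducible with stationary law $\nu$.

Suppose first that a switch from $i$ to $j$ replaces $X$ by $O_{ij}X$, with $O_{ij}$ orthogonal, and that there is no other fast motion. Exchanges of components and reversals of sign are examples. In \eqref{state} this means
\begin{equation}\label{orth}
I+E_j(i)=O_{ij},\qquad F_j=0,\qquad A_0(i)=\sum_{j\ne i}\pi^0_{ij}E_j(i),\qquad B_0=C_0=D_0=0 .
\end{equation}
Let $\mathbb G$ be the closed group generated by the products of the $O_{ij}$ along the possible paths of the chain from $1$ to $1$. Let $U_i$ be the product along a fixed path from $1$ to $i$, with $U_1=I$.

\begin{proposition}\label{holonomy}
Under \eqref{orth} we have $\cX_f=\cX_b=0$, and $q$ is the number of inequivalent real irreducible representations of $\mathbb G$ occurring in $\mathbb R^n$. If (H) and (S) hold, then $P^\eps(i)=U_ipU_i^\top+O(\eps)$, where $p$ commutes with $\mathbb G$ and
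\begin{equation}\label{twirl}
\sum_i\nu_i\int_{\mathbb G}g^\top U_i^\top\,\mathcal R(P^0)(i)\,U_ig\,dg=0 .
\end{equation}
Here $dg$ is Haar measure.

Suppose in particular that $\mathbb G$ is irreducible, $\cQ>0$, $S=0$, $D_1=0$, and $B_1(i)\ne0$ for some $i$. Then (S) holds, and $P^\eps(i)=\beta I+O(\eps)$, where $\beta$ is the positive root of
\[
\sum_i\nu_i\tr\big[Q+\beta(2A_1+C_1^\top C_1)-\beta^2B_1R^{-1}B_1^\top\big](i)=0 .
\]
\end{proposition}
\begin{proof}
We have $\cL_0(P)(i)=\sum_{j\ne i}\pi^0_{ij}(O_{ij}^\top P(j)O_{ij}-P(i))$. So we can take $T=I$ and $Z^\circ=\bigoplus_i\nu_iI$. This gives $\cX_s=\cX$ and $\cX_f=\cX_b=0$.

The map $a$ is scalar on each block, and the nonzero $g_e$ are the maps $\sqrt{\pi^0_{ij}}\,O_{ij}$ from block $i$ to block $j$. Hence $\mathfrak A$ consists of the block diagonal matrices with $P(j)O_{ij}=O_{ij}P(i)$ along all possible transitions. Each $U_j^\top O_{ij}U_i$ lies in $\mathbb G$, as one sees by closing both paths with a path from $j$ to $1$. So the elements of $\mathfrak A$ are the families $U_ipU_i^\top$ with $p$ in the commutant of $\mathbb G$. Counting the simple summands of this algebra gives the value of $q$.

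The form of $P^0$ and the rate follow from Theorem \ref{near}(ii), \eqref{cell} and Lemma \ref{alg}(i). For symmetric $p'$ commuting with $\mathbb G$, the family $\nu_iU_ip'U_i^\top$ lies in $\ker\cL_0^*$. Pairing it with the second equation in \eqref{cell} gives \eqref{twirl}.

In the irreducible case, let $P\in\cP(0)$ and $P\ge0$. By \eqref{kill}, $\cL_0(P)=0$, so $P$ is scalar. Test it against $Z(i)=\nu_i\Lambda(i)\Lambda(i)^\top$, where $\Lambda(i)x=(x,-tB_1(i)^\top x)$. This $Z$ lies in $\cC$, and for large $t$ the test forces $P=0$. So (S) holds. The scalar equation is the trace of \eqref{twirl}.
\end{proof}

Without jumps, $\mathbb G$ is trivial and \eqref{twirl} is the averaged Riccati equation familiar from \cite{ZY,LYZ}. At the other extreme, irreducible jumps allow a single nonzero drift input to stabilize a plant of any dimension at bounded cost, with no controllability assumption.

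Our second application has the control in the fast jumps. After discounting, the lifetime wealth tracking problem of \cite[Section 4]{DWXZ} is the scalar problem with
\[
A_1=r-\rho,\quad B_1=\mu-r,\quad D_1=\sigma,\quad F_j=\gamma_j,\quad Q=1,\quad R=\lambda>0,
\]
and all other coefficients zero. Here $r,\rho,\mu,\sigma$ are the interest rate, discount rate, appreciation rate and volatility, and $\gamma_j(i)$ is the relative price jump at a switch from $i$ to $j$. Let
\[
\cS_0=\Big\{i:\ \sum_{j\ne i}\pi^0_{ij}\gamma_j(i)^2=0\Big\}
\]
be the set of regimes without jump risk.

\begin{proposition}\label{wealth}
If $\theta:=\sum_i\nu_i(\rho(i)-r(i))>0$, then every $P^\eps(i)$ converges to the unique positive root $p$ of
\begin{equation}\label{lwt}
1-2\theta p-\sum_{i\in\cS_0}\nu_i\frac{(\mu(i)-r(i))^2p^2}{\lambda+\sigma(i)^2p}=0 .
\end{equation}
\end{proposition}
\begin{proof}
The state entry of $\cH_0(P)\ge0$ says that $\Pi_0P\ge0$. By irreducibility, $P$ is a constant $p$. Conversely, nonnegative constants satisfy $\cH_0(p)\ge0$.

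Pairing $Z\in\cC$ with $\cH_0(1)$ shows that the control row of $Z(i)$ vanishes for $i\notin\cS_0$. The remaining condition on $Z\ge0$ is that its state entries be proportional to $\nu$. Testing with zero control gives (S), because $\theta>0$. Minimizing over the controls in $\cS_0$ shows that $p\ge0$ lies in $\cP(\cQ)$ exactly when the left side of \eqref{lwt} is nonnegative. This expression decreases strictly in $p$, and Proposition \ref{soft} applies.
\end{proof}

Thus a regime with any fixed nonzero jump risk, however small, contributes no investment gain in the limit.

\section{Numerical analysis}\label{sec5}
We first check the limit against an exactly solvable case of \eqref{orth}. Let $n=2$ and $m=1$. Let the chain run through the cycle $1\to2\to3\to1$ at rate $1/\eps$, and let each switch apply $O=\operatorname{diag}(1,-1)$. In every regime take
\[
A_1=0,\quad B_1=\begin{pmatrix}1\\1\end{pmatrix},\quad C_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad D_1=0,\quad\cQ=I .
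\]
Without the jumps, the difference of the two components is uncontrolled and unstable in mean square. With them, $\mathbb G=\{I,O\}$. The three fast regimes are replaced by two effective regimes, with CAREs
\[
1+p_2-p_1^2=0,\qquad1+p_1-p_2^2=0 .
\]
The positive solution is $p_1=p_2=(1+\sqrt5)/2$.

For $0<\eps<1$, direct substitution shows that the original CAREs have the positive definite, hence stabilizing, solution
\[
P^\eps(i)=\begin{pmatrix}w^2-1&-\tau w^2\\-\tau w^2&w^2-1\end{pmatrix},\qquad
\tau=\frac\eps{2-\eps},\qquad w=\frac{1+\sqrt{5-4\tau}}{2(1-\tau)} .
\]
The following values display the first-order convergence of Theorem \ref{near}(ii).
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\eps$&$0.5$&$0.1$&$0.01$&limit\\
\midrule
Diagonal entry&$3.7792$&$1.8319$&$1.6372$&$1.6180$\\
Off-diagonal entry&$-1.5931$&$-0.1490$&$-0.0133$&$0$\\
\bottomrule
\end{tabular}
\end{center}

Finally, consider the two-regime market of \cite[Section 5]{DWXZ}, for which $\nu=(1/3,2/3)$ and $\theta=0.02$. The solution reported there corresponds to $\eps=1$ and is approximately $(5.587,\,7.726)$. Both regimes carry jump risk, so Proposition \ref{wealth} gives the limit $1/(2\theta)=25$. This is the cost coefficient of holding no risky asset. If the price jumps are removed, \eqref{lwt} gives approximately $4.53$ instead. Ignoring the jumps therefore understates the limiting tracking cost by a factor of more than five.

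\end{document}
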